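\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[authoryear]{natbib}
\usepackage{setspace,enumitem}
\usepackage[a4paper,margin=25mm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{method}{Method}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Amb}{\mathcal{A}}
\newcommand{\Pairs}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Lower Bounds on the Number of Parameter Values Needed to Certify Minimal Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
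\maketitle
\onehalfspacing

\begin{abstract}
\cite{CP2026} certify that a sufficient statistic is minimal by comparing likelihoods on a countable set $\Theta_0$ of parameter values. We ask how small $\Theta_0$ can be when the statistic is the order statistic of $n$ observations with a positive continuous density. On the real line, a dimension count requires $n+1$ values, and these suffice for the logistic family. We show that heavy tails require many more. For the Cauchy and Student location and location--scale families, the least number is exactly $2n+1$. In the location case we also find, for every smaller $\Theta_0$, the dimension of the set of samples at which the comparison fails; the least number becomes $n+2$ if the statistic may be changed on a null set. Every long-tailed location family on the line needs more than $3n/2$ values. If its density is analytic, then almost every choice of $2n$ values fails, whereas almost every choice of $2n+2$ succeeds. Every model on the circle needs at least $2n+1$ values. Finally, we construct an analytic location family on $\R^d$ that needs exactly $2nd+2$ values for every $n$, which matches the known upper bound for analytic models. The one-dimensional lower bounds come from a refinement of the Hobby--Rice theorem.
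\end{abstract}

\section{Introduction}
\label{sec:intro}

The usual way to find a minimal sufficient statistic is to group together the samples whose likelihood functions are proportional. This rule can give a wrong answer when the versions of the densities are badly chosen \citep{Barndorff1976}, and it becomes valid under an approximation condition of \cite{Sato1996}. \cite{CP2026} avoid the dependence on versions by consulting only countably many parameter values. For joint densities $\{f_\theta\}_{\theta\in\Theta}$ and a non-empty set $\Theta_0\subseteq\Theta$, put
\[
D(x,\Theta_0):=\big\{y:\ \text{there is } h\in(0,\infty) \text{ with } f_\theta(y)=hf_\theta(x) \text{ for all } \theta\in\Theta_0\big\}.
\]
Their Method 3.1, restricted to the spaces that we need, reads as follows.

\begin{method}
\label{meth:CP}
In a dominated model on a standard Borel space, let $T$ be a sufficient statistic with values in a Euclidean space. If some non-empty countable $\Theta_0\subseteq\Theta$ has the property that $T$ is constant on every set $D(x,\Theta_0)$, then $T$ is minimal sufficient.
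\end{method}

The examples in that paper use infinite sets $\Theta_0$ indexed by rational numbers. A finite set gives a stronger conclusion: if $m$ parameter values suffice, then $m-1$ likelihood ratios determine $T$ at every sample point. We study how far $\Theta_0$ can be reduced.

Throughout, $X_1,\dots,X_n$ is a random sample, $n\geq1$, from a positive continuous density $p_\theta$ on $\R^d$ or on the circle, and $f_\theta(x):=\prod_{i=1}^np_\theta(x_i)$. The statistic $T$ is the order statistic; points of $\R^d$ are sorted lexicographically and points of the circle by angle. We write $x\simeq y$ when $T(x)=T(y)$, that is, when $y$ is a permutation of $x$.

\begin{definition}
\label{def:witness}
A non-empty set $\Theta_0\subseteq\Theta$ is a witness set for the sample size $n$ if $y\in D(x,\Theta_0)$ implies $x\simeq y$. We denote by $w_n$ the least size of a finite witness set, with $w_n:=\infty$ if there is none.
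\end{definition}

Thus the countable witness sets are the sets with which Method~\ref{meth:CP} applies to $T$. On the real line, a lower bound on $w_n$ also has a meaning that ignores null sets. If a finite $\Theta_0$ is not a witness set, then $T$ is not almost everywhere equal to a continuous function of the likelihood ratios over $\Theta_0$, because two continuous functions that agree almost everywhere are equal.

The use of finitely many likelihood ratios as a sufficient statistic is classical; see \cite{Barankin1959} for the local theory. Two global bounds follow from work on identification and on functions of multisets. Invariance of domain gives $w_n\geq nd+1$ \citep[cf.][Theorem C.3]{Amir2023}. If the model is real analytic on a connected open parameter set and $\Theta$ itself is a witness set, then $2nd+1$ generic ratios suffice, by Theorem 2 of \cite{Sontag2002} or by the finite witness theorem of \cite{Amir2023}, from which we borrow the word ``witness''. For such models, therefore,
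\begin{equation}
\label{eq:known}
nd+1\leq w_n\leq 2nd+2.
\end{equation}
Sontag shows that his bound is optimal among all analytic response maps, using a response that is linear in the input. This does not locate $w_n$ for a given statistical model, nor does it say whether independent sampling from a location family always permits a smaller number. For $d=1$, no lower bound valid for all models can improve on (\ref{eq:known}), as Example~\ref{ex:logistic} shows.

We prove that familiar heavy-tailed models lie near the upper end of (\ref{eq:known}). For the Student families, including the Cauchy family of Example 3.6 in \cite{CP2026}, we obtain $w_n=2n+1$, and we measure how badly smaller sets fail (Theorem~\ref{thm:student}). For every long-tailed location family on the line we obtain $w_n>3n/2$, and in the analytic case almost no set of $2n$ values is a witness set (Theorem~\ref{thm:long}). On the circle, $w_n\geq 2n+1$ for every model (Theorem~\ref{thm:circle}). Lastly, the upper bound in (\ref{eq:known}) is attained, for all $n$ at once, by an analytic location family on $\R^d$ (Theorem~\ref{thm:worst}).

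The mechanism in one dimension is the following. Under heavy tails, a remote observation on either side carries almost no information about location, so the vector of log-likelihood ratios of one observation traces a closed curve. Bisecting this curve as in the theorem of \cite{HobbyRice1965} \citep[see also][]{AlonWest1986} yields two interlacing samples with the same ratios. One of the resulting observations may lie at infinity, and the main work is to remove it. The Borsuk--Ulam theorem, which underlies this bisection, was used by \cite{Wagstaff2022} and \cite{Syed2026} to bound the number of sums needed to approximate symmetric functions. For the Student families we also use the complex parameter of \cite{McCullagh1996} and a sum-and-difference identity familiar from phase retrieval \citep{Balan2006}.

Section~\ref{sec:counterexamples} gives two elementary counterexamples. Section~\ref{sec:results} states the results and illustrates them, and Section~\ref{sec:proofs} contains their proofs. The standard facts from topology and algebraic geometry on which we rely are listed in Appendix~\ref{sec:background}. ``Almost every'' refers to Lebesgue measure, and ``iff'' stands for ``if and only if''.

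\section{Counterexamples}
\label{sec:counterexamples}

The first counterexample shows that the countable set in Method~\ref{meth:CP} cannot always be taken finite. A similar example, for smooth response maps, appears in Section 2.3 of \cite{Sontag2002}.

\begin{counterexample}
Let $p_\theta(t):=\frac12e^{-|t-\theta|}$, $\theta\in\R$. The corners of $\theta\mapsto\sum_i|x_i-\theta|$ reveal the observations and their multiplicities, so $\Q$ is a witness set. If $\Theta_0$ is finite, however, then all samples with entries larger than $\max\Theta_0$ have likelihood proportional to $e^{n\theta}$ on $\Theta_0$. Hence $w_n=\infty$.
\end{counterexample}

For an analytic family on the line, one might expect $n$ ratios, or perhaps $n+1$, to determine $n$ observations. The second counterexample shows that three ratios need not determine two Cauchy observations.

\begin{counterexample}
\label{cex:cauchy}
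Let $p_\theta(t):=1/\{\pi(1+(t-\theta)^2)\}$, $n=2$, and $\Theta_0:=\{-2,-1,1,2\}$. For $x:=(-2,2)$ and $y:=(-6,6)$, direct calculation gives
\[
\begin{array}{c|ccc}
\theta&\pm1&\pm2&0\\ \hline
1/(\pi^2f_\theta(x))&20&17&25\\
1/(\pi^2f_\theta(y))&1300&1105&1369
\end{array}
\]
Thus $f_\theta(x)=65f_\theta(y)$ for all $\theta\in\Theta_0$, although this equality fails at $\theta=0$. So $\Theta_0$ is not a witness set.
\end{counterexample}

The symmetry of this example only simplifies the arithmetic. We shall see that the same failure occurs for any four parameter values, and for any $2n$ values when there are $n$ observations.

\section{Lower Bounds and Exact Values}
\label{sec:results}

We begin with the Student family with a known number $\nu>0$ of degrees of freedom,
\[
p_\theta(t):=\frac{C_\nu}{\sigma}\Big(1+\frac{(t-\mu)^2}{\nu\sigma^2}\Big)^{-(\nu+1)/2},\qquad \theta=(\mu,\sigma)\in\R\times(0,\infty).
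\]
The Cauchy family is the case $\nu=1$, and the location model is obtained by fixing $\sigma$. For a finite set $\Theta_0$, the samples at which the hypothesis of Method~\ref{meth:CP} fails form the set
\[
\Amb(\Theta_0):=\big\{x\in\R^n:\ \text{some } y\in D(x,\Theta_0) \text{ satisfies } y\not\simeq x\big\}.
\]
This set is semialgebraic, by (\ref{eq:modulus}) below, so it has a well-defined dimension.

\begin{theorem}
\label{thm:student}
Let $\Theta_0$ be any set of $m\geq1$ parameter values of the Student location--scale family.
\begin{enumerate}[label=\roman*.]
\item If $m\leq2n$, then $\Amb(\Theta_0)$ is non-empty and $\dim\Amb(\Theta_0)\geq\min\{n,\,2n+1-m\}$.
\item Suppose that all elements of $\Theta_0$ have the same scale. Then $\dim\Amb(\Theta_0)=\min\{n,\,2n+1-m\}$ if $m\leq2n$, and $\Amb(\Theta_0)=\emptyset$ if $m\geq2n+1$.
\end{enumerate}
Consequently, $w_n=2n+1$ in both the location model and the location--scale model.
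\end{theorem}

In the location model, the positions of the parameter values are irrelevant. From $m=n+1$ on, each further value lowers the dimension of $\Amb(\Theta_0)$ by one, until a curve remains at $m=2n$. The next value removes the curve.

Example 3.5 of \cite{CP2026} extends the reach of Method~\ref{meth:CP} by changing the statistic on a null set. The following corollary determines how much this device saves.

\begin{corollary}
\label{cor:null}
In the Student location model, let $\Theta_0$ have $m\geq1$ elements. There exists a statistic that equals $T$ almost everywhere and is constant on every set $D(x,\Theta_0)$ iff $m\geq n+2$.
\end{corollary}

The next example shows that Theorem~\ref{thm:student} is not a consequence of the minimality of the order statistic alone.

\begin{example}
\label{ex:logistic}
For the logistic location family, $f_\theta(x)=e^{n\theta-\sum_ix_i}L_x(e^\theta)^{-2}$, where $L_x(s):=\prod_i(1+se^{-x_i})$. If $\Theta_0$ has $n+1$ elements and $y\in D(x,\Theta_0)$, then $L_y$ agrees with a positive multiple of $L_x$ at $n+1$ points. These polynomials of degree $n$ then have the same roots, so $x\simeq y$. Hence $w_n=n+1$.
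\end{example}

The difference between the two families lies in their tails. We call a positive continuous density $p$ on $\R^d$ \emph{long-tailed} if, for every $b\in\R^d$,
\[
p(t+b)/p(t)\longrightarrow1\qquad\text{as } |t|\to\infty.
\]

\begin{theorem}
\label{thm:long}
Let $p$ be a long-tailed density on $\R$, and let $p_\theta(t):=p(t-\theta)$, $\theta\in\R$. Then $\Q$ is a witness set, so that $T$ is minimal sufficient, and the following statements hold.
\begin{enumerate}[label=\roman*.]
\item If $1\leq|\Theta_0|\leq2n$, then there are a sample of size $n$ and a sample of size $n$ or $n-1$, not a permutation of the first, whose likelihoods are proportional on $\Theta_0$. (The empty sample has likelihood $1$.)
\item $w_n\geq\lceil3n/2\rceil+1$.
\item Suppose that $p$ is real analytic. For almost every $(\theta_1,\dots,\theta_m)\in\R^m$, the set $\{\theta_1,\dots,\theta_m\}$ is not a witness set if $m\leq2n$, and it is a witness set if $m\geq2n+2$.
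\end{enumerate}
\end{theorem}

The assertion for $m\geq2n+2$ is the known generic upper bound. The assertion for $m\leq2n$ shows that, for each analytic long-tailed family, that generic bound can be lowered by at most one.

\begin{example}
The following densities are long-tailed and real analytic: the symmetric stable densities of index $\alpha\in[1,2)$, the slash density $(1-e^{-t^2/2})/(\sqrt{2\pi}\,t^2)$, and the densities proportional to $\exp\{-(1+t^2)^{\alpha/2}\}$ with $0<\alpha<1$. In each of these location families, Method~\ref{meth:CP} is almost surely inapplicable to $T$ if $\Theta_0$ consists of $2n$ independent draws from an absolutely continuous distribution.
\end{example}

We do not know whether $w_n\geq2n+1$ for every long-tailed location family. Part i falls short of this because the second sample may have one observation fewer, and part iii leaves out a null set of choices. On the circle this difficulty does not arise.

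\begin{theorem}
\label{thm:circle}
For every family of positive continuous densities on the circle, $w_n\geq2n+1$.
\end{theorem}

\begin{example}
The bound is attained by the wrapped Cauchy family with known $\rho\in(0,1)$ and $\theta\in[0,2\pi)$. Writing $\zeta:=e^{i\theta}$, we find that $1/f_\theta(x)$ is a constant multiple of
\[
\prod_{j=1}^n(\zeta-\rho e^{ix_j})(\zeta^{-1}-\rho e^{-ix_j}).
\]
This Laurent polynomial is determined by its values at $2n+1$ points, and its zeros in the unit disc are the points $\rho e^{ix_j}$. Hence any $2n+1$ parameter values form a witness set.
\end{example}

Our last result shows that the upper bound in (\ref{eq:known}) cannot be lowered for location families, whatever the values of $n$ and $d$.

\begin{theorem}
\label{thm:worst}
Let $d\geq1$ and $\eta>0$, and let $p_0$ be the standard Cauchy density on $\R^d$. There is a real analytic long-tailed density $p$ on $\R^d$, with $|\log(p/p_0)|\leq\eta$, whose location family satisfies $w_n=2nd+2$ for every $n\geq1$.
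\end{theorem}

In particular, both outcomes occur at the value $m=2n+1$ omitted from Theorem~\ref{thm:long}.iii. Every set of that size is a witness set for a Student location family, and none is for the family of Theorem~\ref{thm:worst} with $d=1$.

\section{Proofs}
\label{sec:proofs}

We first express proportionality of likelihoods in additive form. Given $\Theta_0=\{\theta_1,\dots,\theta_m\}$, define
\begin{equation}
\label{eq:gamma}
\gamma(t):=\Big(\log\frac{p_{\theta_j}(t)}{p_{\theta_1}(t)}\Big)_{j=2}^m\in\R^{m-1}.
\end{equation}
Two samples $x$ and $y$, of any sizes, have proportional likelihoods on $\Theta_0$ iff
\begin{equation}
\label{eq:sums}
\sum_i\gamma(x_i)=\sum_i\gamma(y_i).
\end{equation}
Appending the same observations to both samples preserves (\ref{eq:sums}) and preserves $x\not\simeq y$. Therefore $\Theta_0$ is not a witness set as soon as (\ref{eq:sums}) holds for two samples $x\not\simeq y$ of a common size $r\leq n$. Note also that every superset of a witness set is a witness set.

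Let $\gamma:\R\to\R^M$ be any function. We call a non-empty finite set $c=\{c_1<\dots<c_k\}\subset\R$ a \emph{relation} of $\gamma$ if
\[
\sum_{i=1}^k(-1)^i\gamma(c_i)=0.
\]
The points of odd index and the points of even index of a relation form two samples satisfying (\ref{eq:sums}). Their sizes are equal when $k$ is even, and differ by one when $k$ is odd.

The following lemma is the main tool. For $L=\mathcal{C}=\emptyset$ it is a form of the Hobby--Rice theorem, and we use the usual sphere of step functions from the proof of that theorem. The refinement is that a given size, or a whole countable family of relations, can be excluded at the cost of one equation.

\begin{lemma}
\label{lem:gap}
Let $\gamma:\R\to\R^M$ be continuous, with $\gamma(t)\to0$ as $t\to\pm\infty$. Let $L$ be a finite set of positive integers and $\mathcal{C}$ a countable collection of finite subsets of $\R$. Then $\gamma$ has a relation $c$ such that
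\[
|c|\leq M+|L|+1,\qquad |c|\notin L,\qquad c\notin\mathcal{C}.
\]
\end{lemma}

\begin{proof}
Identify $\R$ with $(0,1)$ by an increasing homeomorphism, and extend $\gamma$ continuously by $\gamma(0)=\gamma(1)=0$. For a finite set $c\subset(0,1)$, let $s_c$ be the step function on $[0,1]$ with values $\pm1$ that starts at $+1$ and changes sign exactly at the points of $c$. The entire function $\lambda\mapsto\int_0^1s_c(t)e^{\lambda t}dt$ is not identically zero, so it has countably many zeros. We may therefore fix $\lambda\in\R$ such that
\begin{equation}
\label{eq:lambda}
\int_0^1s_c(t)e^{\lambda t}dt\neq0\qquad\text{for every } c\in\mathcal{C}\cup\{\emptyset\}.
\end{equation}
Put $E(t):=\int_0^te^{\lambda s}ds$ and $K:=M+|L|+1$.

Let $\mathbb{S}^K:=\{(u_0,\dots,u_K)\in\R^{K+1}:\sum_i|u_i|=1\}$. For $u\in\mathbb{S}^K$, set $t_0:=0$ and $t_{i+1}:=t_i+|u_i|$. For a continuous function $g$ on $[0,1]$, define
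\[
I_g(u):=\sum_{i=0}^K\sgn(u_i)\big(g(t_{i+1})-g(t_i)\big).
\]
The function $I_g$ is odd. It is continuous because its $i$-th term tends to zero when $u_i\to0$. For $k\geq1$, define also
\[
a_k(u):=\sum_{0\leq i_0<\dots<i_k\leq K}\ \prod_{r=0}^k\max\{(-1)^ru_{i_r},0\},\qquad b_k(u):=a_k(u)-a_k(-u).
\]
The map $u\mapsto\big(I_\gamma(u),I_E(u),(b_k(u))_{k\in L}\big)$ from $\mathbb{S}^K$ to $\R^K$ is continuous and odd. By the Borsuk--Ulam theorem, it vanishes at some point $u$.

After replacing $u$ by $-u$ if necessary, the step function equal to $\sgn(u_i)$ on $(t_i,t_{i+1})$ coincides almost everywhere with $s_c$ for a set $c=\{c_1<\dots<c_k\}$ with $k\leq K$. Since $0=I_E(u)=\int_0^1s_c(t)e^{\lambda t}dt$, condition (\ref{eq:lambda}) shows that $c\neq\emptyset$ and $c\notin\mathcal{C}$. With $c_0:=0$ and $c_{k+1}:=1$, we have
\[
0=I_\gamma(u)=\sum_{r=0}^k(-1)^r\big(\gamma(c_{r+1})-\gamma(c_r)\big)=-2\sum_{i=1}^k(-1)^i\gamma(c_i),
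\]
so $c$ is a relation.

Finally, the non-zero coordinates of $u$ form exactly $k+1$ runs of constant sign, the first of which is positive. A subsequence of $k+1$ coordinates with alternating signs must take one coordinate from each run. Such subsequences exist, and all of them begin with a positive term. Hence $a_k(u)>0=a_k(-u)$, so that $b_k(u)\neq0$ and $k\notin L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Let $|\Theta_0|=m\leq2n$, and let $\gamma$ be given by (\ref{eq:gamma}). Fix a point $o$ of the circle and identify its complement with $\R$. Lemma~\ref{lem:gap}, with $L=\mathcal{C}=\emptyset$, gives a relation $\{c_1<\dots<c_k\}$ of $\gamma-\gamma(o)$ with $k\leq2n$. If $k$ is odd, append the point $c_{k+1}:=o$. We now have $2r\leq2n$ distinct points with $\sum_{i=1}^{2r}(-1)^i(\gamma(c_i)-\gamma(o))=0$. The terms $\gamma(o)$ cancel, so the samples $(c_1,c_3,\dots,c_{2r-1})$ and $(c_2,c_4,\dots,c_{2r})$ satisfy (\ref{eq:sums}).
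\end{proof}

Two more lemmas are needed for Theorem~\ref{thm:long}. The first uses harmonic analysis of translates, an approach taken to the minimality of order statistics by \cite{Mattner2000}.

\begin{lemma}
\label{lem:indep}
Let $p$ be a long-tailed density on $\R$ and $\ell:=\log p$. If $c_1,\dots,c_k$ are distinct and $a_1,\dots,a_k\in\R$ are not all zero, then $\theta\mapsto\sum_ja_j\ell(c_j-\theta)$ is not constant.
\end{lemma}

\begin{proof}
Suppose that it is constant, and fix $b\in\R$. The continuous function $g(t):=\ell(t+b)-\ell(t)$ vanishes at infinity and satisfies $\sum_ja_jg(t+c_j)=0$ for every $t$. Its Fourier transform, as a tempered distribution, is therefore supported on the real zeros of $\xi\mapsto\sum_ja_je^{ic_j\xi}$. This is a non-zero entire function, so it has finitely many zeros in each bounded interval.

Let $\phi$ be a Schwartz function whose Fourier transform has compact support. The Fourier transform of $g*\phi$ has finite support. Hence $g*\phi$ is a finite sum of terms $q(t)e^{i\xi t}$, with $q$ a polynomial and $\xi$ real. Such a sum can vanish at infinity only if it is identically zero, so $g*\phi=0$. Letting $\phi$ run through an approximate identity gives $g=0$. As $b$ was arbitrary, $p$ is constant, which is impossible for a density.
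\end{proof}

The case $m\geq N+2$ of the next lemma is essentially the theorem of \cite{Sontag2002} and \cite{Amir2023}. We give a proof because we also need the case $m=N+1$.

\begin{lemma}
\label{lem:generic}
Let $O\subseteq\R^N$ be open, and let $F:O\times\R^d\to\R$ be real analytic, with $F(u,\cdot)$ non-constant for every $u\in O$. For almost every $(\theta_1,\dots,\theta_m)\in(\R^d)^m$, the set
\[
\{u\in O:F(u,\theta_1)=\dots=F(u,\theta_m)\}
\]
is countable if $m=N+1$ and empty if $m\geq N+2$.
\end{lemma}

\begin{proof}
For a tuple $\alpha=(\alpha_2,\dots,\alpha_m)$ of multi-indices, put $G_j:=\partial_{\theta_j}^{\alpha_j}\big(F(u,\theta_j)-F(u,\theta_1)\big)$ and
\[
\mathcal{M}_\alpha:=\big\{(u,\theta_1,\dots,\theta_m):\ G_j=0 \text{ and } \nabla_{\theta_j}G_j\neq0 \text{ for } j=2,\dots,m\big\}.
\]
Since $G_j$ depends only on $(u,\theta_1,\theta_j)$, the gradients of $G_2,\dots,G_m$ are linearly independent on $\mathcal{M}_\alpha$. Thus $\mathcal{M}_\alpha$ is empty or a smooth manifold of dimension $N+md-(m-1)$.

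Suppose that $F(u,\theta_1)=\dots=F(u,\theta_m)$. The analytic function $F(u,\cdot)-F(u,\theta_1)$ is not identically zero, so it vanishes at each $\theta_j$ to a finite positive order. Some derivative of order one less then vanishes at $\theta_j$ and has a non-zero gradient there. Hence $(u,\theta_1,\dots,\theta_m)$ lies in some $\mathcal{M}_\alpha$.

By Sard's theorem, almost every $(\theta_1,\dots,\theta_m)$ is a regular value of all the countably many projections $\mathcal{M}_\alpha\to(\R^d)^m$. The fibres over such a value are discrete if $N-m+1=0$ and empty if $N-m+1<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Write $\ell:=\log p$. If $x\not\simeq y$, then
\begin{equation}
\label{eq:F}
F(x,y,\theta):=\sum_{i=1}^n\ell(y_i-\theta)-\sum_{i=1}^n\ell(x_i-\theta)
\end{equation}
is a non-constant function of $\theta$, by Lemma~\ref{lem:indep}. Being continuous, it is not constant on $\Q$. Hence $\Q$ is a witness set, and $T$ is minimal sufficient by Method~\ref{meth:CP}. For any finite $\Theta_0$, the curve (\ref{eq:gamma}) tends to $0$ at $\pm\infty$ because $p$ is long-tailed. So Lemma~\ref{lem:gap} applies to it with $M=|\Theta_0|-1$.

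\emph{Part i.} Taking $L=\mathcal{C}=\emptyset$, we obtain a relation of size at most $2n$. Its points of odd index form a sample of size $r\leq n$, and its points of even index form a sample of size $r$ or $r-1$. Append the same $n-r$ observations to both.

\emph{Part ii.} Suppose that $\Theta_0$ is a witness set with $m\leq\lceil3n/2\rceil$ elements. Then $\gamma$ has no relation of even size at most $2n$. Let $\mathcal{C}$ be the collection of its relations of odd size at most $n$.

We claim that $\mathcal{C}$ has at most one element. Suppose that $c,c'\in\mathcal{C}$ are distinct. Let $x$ consist of the odd-indexed points of $c$ and the even-indexed points of $c'$, and let $y$ consist of the even-indexed points of $c$ and the odd-indexed points of $c'$. Both samples have size $(|c|+|c'|)/2\leq n$, and they satisfy (\ref{eq:sums}). Moreover,
\[
\sum_i\delta_{y_i}-\sum_i\delta_{x_i}=\sum_i(-1)^i\delta_{c_i}-\sum_i(-1)^i\delta_{c'_i}\neq0,
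\]
since the two signed measures on the right have different supports. Thus $x\not\simeq y$, a contradiction, and the claim follows.

Let $L$ be the set of odd integers $k$ with $n<k<2n$, so that $|L|=\lfloor n/2\rfloor$. Lemma~\ref{lem:gap} gives a relation $c\notin\mathcal{C}$ with $|c|\notin L$ and
\[
|c|\leq m+\lfloor n/2\rfloor\leq\lceil3n/2\rceil+\lfloor n/2\rfloor=2n.
\]
By the choice of $\mathcal{C}$ and $L$, the size $|c|$ is even. This contradiction proves part ii.

\emph{Part iii.} Let $m=2n$. For each odd $k\leq2n-1$, apply Lemma~\ref{lem:generic} to the open set $\{c_1<\dots<c_k\}\subseteq\R^k$ and the function $\sum_i(-1)^i\ell(c_i-\theta)$, which is non-constant in $\theta$ by Lemma~\ref{lem:indep}. Since $m\geq k+1$, we find that, for almost every $(\theta_1,\dots,\theta_m)$, the collection $\mathcal{C}$ of all relations of odd size less than $2n$ is countable. Lemma~\ref{lem:gap}, with this $\mathcal{C}$ and $L=\emptyset$, gives a relation of even size at most $2n$. Hence $\{\theta_1,\dots,\theta_m\}$ is not a witness set.

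If $m<2n$, then by Fubini's theorem almost every $m$-tuple extends to a $2n$-tuple that is not a witness set, and so it is not one itself. If $m\geq2n+2$, apply Lemma~\ref{lem:generic} to the function (\ref{eq:F}) on the open set $\{(x,y):x\not\simeq y\}\subseteq\R^{2n}$.
\end{proof}

For the Student families, a relation of odd size can be converted into two samples of equal size by an explicit formula. This is the first step of the next proof.

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Identify $\theta=(\mu,\sigma)$ with the point $z:=\mu+i\sigma\sqrt{\nu}$ of the upper half-plane $\HH$, and $\Theta_0$ with a set $Z=\{z_1,\dots,z_m\}\subset\HH$. Put $Q_x(z):=\prod_{j=1}^n(z-x_j)$. Then $f_\theta(x)$ equals $|Q_x(z)|^{-(\nu+1)}$ times a factor that does not depend on $x$. Consequently,
\begin{equation}
\label{eq:modulus}
y\in D(x,\Theta_0)\quad\text{iff}\quad |Q_y/Q_x| \text{ is constant on } Z.
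\end{equation}
Let $\Delta:=\{x\in\R^n:x_1\leq\dots\leq x_n\}$, and consider the semialgebraic set
\[
\Pairs(Z):=\big\{(x,y)\in\Delta^2:\ x\neq y \text{ and } |Q_y/Q_x| \text{ is constant on } Z\big\}.
\]
Its image under the projection $(x,y)\mapsto x$ is $\Amb(\Theta_0)\cap\Delta$. This image has the same dimension as $\Amb(\Theta_0)$, which is invariant under permutations.

\emph{Step 1: if $m\leq2n$, then $\Pairs(Z)$ is infinite.} The curve $t\mapsto(\log|z_j-t|-\log|z_1-t|)_{j=2}^m$ tends to $0$ at $\pm\infty$. By Lemma~\ref{lem:gap}, it has a relation $\{c_1<\dots<c_k\}$ with $k\leq2n$. Put $r:=\lceil k/2\rceil\leq n$ and
\[
U(z):=\prod_{j\text{ odd}}(z-c_j),\qquad V(z):=h\prod_{j\text{ even}}(z-c_j),
\]
where $h>0$ is chosen so that $|U(z_1)|=|V(z_1)|$. The relation says that $|U|=|V|$ on all of $Z$. The degree of $U$ is $r$, and the degree of $V$ is $r$ or $r-1$. For real $\varepsilon$,
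\[
|U+\varepsilon V|^2-|V+\varepsilon U|^2=(1-\varepsilon^2)\big(|U|^2-|V|^2\big),
\]
so $U+\varepsilon V$ and $V+\varepsilon U$ also have equal moduli on $Z$.

Let $0<\varepsilon<1$. Both of these real polynomials have degree $r$, because $U$ and $V$ have positive leading coefficients. Between consecutive zeros of $U$ there is exactly one zero of $V$, and it is simple. Hence both polynomials take values of alternating signs at the $r$ zeros of $U$. Each therefore has at least $r-1$ real zeros, and so all its $r$ zeros are real. The two polynomials are not proportional, since $U$ and $V$ are linearly independent and $\varepsilon^2\neq1$.

Take their zeros as two samples, append $n-r$ observations equal to $0$ to each, and sort. The resulting pair belongs to $\Pairs(Z)$. Different values of $\varepsilon$ give non-proportional polynomials $U+\varepsilon V$, and hence different pairs.

\emph{Step 2: if $m\leq2n$, then $\dim\Pairs(Z)\geq2n+1-m$.} Put $e:=2n-m$, and consider the semialgebraic set
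\[
\mathcal{I}:=\big\{(x,y,\zeta):\ \zeta\in\HH^e,\ (x,y)\in\Pairs(Z\cup\{\zeta_1,\dots,\zeta_e\})\big\}.
\]
By Step 1, its fibre over every $\zeta\in\HH^e$ has dimension at least $1$. Thus $\dim\mathcal{I}\geq2e+1$, by Proposition~\ref{prop:semi}. On the other hand, its fibre over $(x,y)\in\Pairs(Z)$ is $\Gamma^e$, where $\Gamma\subset\HH$ is a level set of $|Q_y/Q_x|$. The function $Q_y/Q_x$ is holomorphic and non-constant on $\HH$, so $\Gamma$ has empty interior and $\dim\Gamma\leq1$. Therefore $\dim\mathcal{I}\leq\dim\Pairs(Z)+e$, which gives $\dim\Pairs(Z)\geq e+1$.

\emph{Step 3: if $m\geq n+1$, then both projections $\Pairs(Z)\to\Delta$ have finite fibres.} On the space $\C^{n+1}$ of complex polynomials of degree at most $n$, consider the homogeneous quadratic map
\[
\Phi(U):=\big(U(z_j)U(\overline{z_j})\big)_{j=1}^{n+1}.
\]
If $\Phi(U)=0$, then $U$ has a zero in each of the $n+1$ disjoint pairs $\{z_j,\overline{z_j}\}$, so $U=0$. By compactness of the unit sphere, $\|\Phi(U)\|\geq\kappa\|U\|^2$ for some $\kappa>0$. Every fibre of $\Phi$ is thus a compact algebraic set, and it is finite by Proposition~\ref{prop:complex}. If $(x,y)\in\Pairs(Z)$, then a positive multiple of $Q_y$ lies in the fibre that contains $Q_x$. Hence each $x$ is paired with finitely many $y$, and conversely by symmetry.

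Steps 2 and 3 give $\dim\Amb(\Theta_0)\geq2n+1-m$ when $n+1\leq m\leq2n$. When $m\leq n$, enlarge $\Theta_0$ to a set $\Theta_1$ of $n+1$ values. Then $\Amb(\Theta_0)\supseteq\Amb(\Theta_1)$ has dimension $n$. This proves part i.

\emph{Step 4: the upper bound for a common scale.} Suppose that $z_j=\mu_j+i\tau$ for every $j$, with a common $\tau>0$. For complex polynomials $U$ and $V$ of degree at most $n$, define
\[
B(U,V)(t):=U(t+i\tau)V(t-i\tau)+U(t-i\tau)V(t+i\tau).
\]
If $U,V\neq0$, then $B(U,V)$ is a non-zero polynomial of degree at most $2n$, because its leading coefficient is twice the product of those of $U$ and $V$.

Given $(x,y)\in\Pairs(Z)$ and $\lambda>0$, put $h:=|Q_y(z_1)/Q_x(z_1)|$ and
\begin{equation}
\label{eq:polar}
U:=\lambda(Q_y+hQ_x),\qquad V:=\lambda(Q_y-hQ_x).
\end{equation}
These real polynomials are non-zero, as $Q_x$ and $Q_y$ are monic and distinct. Moreover,
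\[
B(U,V)(\mu_j)=2\lambda^2\big(|Q_y(z_j)|^2-h^2|Q_x(z_j)|^2\big)=0,\qquad j=1,\dots,m.
\]
This is impossible when $m\geq2n+1$. In that case $\Pairs(Z)$ and $\Amb(\Theta_0)$ are empty.

Now let $m\leq2n$. Under the Segre embedding of $\C P^n\times\C P^n$, each bilinear equation $B(U,V)(t)=0$ defines a hyperplane section. Let $W$ be the algebraic set defined by these equations for $t=\mu_1,\dots,\mu_m$. Imposing the equation at $2n+1-m$ further real points leaves the empty set. By Proposition~\ref{prop:complex}, the complex dimension of $W$ is therefore at most $2n-m$.

The pairs of non-zero polynomials that represent points of $W$ form a set of complex dimension at most $2n+2-m$, and the real pairs among them form a semialgebraic set of dimension at most $2n+2-m$. Formula (\ref{eq:polar}) defines a semialgebraic map from $\Pairs(Z)\times(0,\infty)$ into this set. It is injective, since $U+V=2\lambda Q_y$ determines $\lambda$ and $y$, and $U-V=2\lambda hQ_x$ determines $x$. Hence $\dim\Amb(\Theta_0)\leq\dim\Pairs(Z)\leq2n+1-m$. Together with part i and the inclusion $\Amb(\Theta_0)\subseteq\R^n$, this proves part ii.
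\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:null}]
Suppose that $m\geq n+2$. By Theorem~\ref{thm:student}, $\Amb(\Theta_0)$ is a Borel null set. The sets $D(x,\Theta_0)$ partition $\R^n$, and $\Amb(\Theta_0)$ is the union of those on which $T$ is not constant. Hence the statistic equal to $0$ on $\Amb(\Theta_0)$ and to $T$ elsewhere has the required properties.

Conversely, suppose that $m\leq n+1$, that $\tilde T=T$ outside a null set $N$, and that $\tilde T$ is constant on every $D(x,\Theta_0)$. Enlarging $\Theta_0$ only shrinks these sets, so we may assume that $m=n+1$. By the preceding proof, $\Pairs(Z)$ contains a smooth manifold of dimension $n$, and both projections of this manifold to $\R^n$ have finite fibres. By the constant rank theorem, each projection has rank $n$ on a dense open subset. There is therefore a non-empty open piece of the manifold that both projections map diffeomorphically onto open subsets of $\R^n$. The two preimages of $N$ are null in this piece, so it contains a pair $(x,y)$ with $x,y\notin N$. Then $y\in D(x,\Theta_0)$ and $\tilde T(x)=x\neq y=\tilde T(y)$, a contradiction.
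\end{proof}

The last proof places, far out in the tails of the Cauchy log-density, a copy of small amplitude of each member of a dense family of functions. Equation (\ref{eq:sums}) is insensitive to the amplitude.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{Step 1: construction.} Put $\delta:=\eta/6$ and $\ell_0:=\log p_0$. Since $p_0(t)$ is proportional to $(1+|t|^2)^{-(d+1)/2}$, the gradient of $\ell_0$ vanishes at infinity. Let $(g_k)_{k\geq1}$ be a sequence in which every polynomial on $\R^d$ with rational coefficients occurs infinitely often, and choose $\varepsilon_k>0$ such that $\varepsilon_k|g_k(t)|\leq\delta/k$ for $|t|\leq k+1$. Choose pairwise disjoint closed balls $B_k$, with centres $a_k$ and radii $k+1$, such that $B_k$ is at distance at least $k$ from the origin and the oscillation of $\ell_0$ on $B_k$ is at most $\delta/k$.

Let $\chi_k:\R^d\to[0,1]$ be continuous, equal to $1$ for $|t|\leq k$ and to $0$ for $|t|\geq k+1$. Define $\varphi:=\ell_0$ outside the balls, and
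\[
\varphi(a_k+t):=(1-\chi_k(t))\,\ell_0(a_k+t)+\chi_k(t)\big(\ell_0(a_k)+\varepsilon_kg_k(t)\big),\qquad|t|\leq k+1.
\]
Then $\varphi$ is continuous, and $|\varphi-\ell_0|\leq2\delta/k$ on $B_k$. As the family of balls is locally finite, there is a continuous function $\omega:\R^d\to(0,\delta]$ that vanishes at infinity and is at most $\varepsilon_k/k$ on $B_k$. By Whitney's theorem (Proposition~\ref{prop:top}), some real analytic function $\ell$ satisfies $|\ell-\varphi|<\omega$.

The difference $\ell-\ell_0$ is bounded by $3\delta$ in absolute value and vanishes at infinity. Hence $p:=e^\ell/\int e^\ell$ is a real analytic long-tailed density with $|\log(p/p_0)|\leq6\delta=\eta$. Moreover, the function
\[
\tilde g_k(t):=\big(\ell(a_k+t)-\ell_0(a_k)\big)/\varepsilon_k
\]
differs from $g_k$ by at most $1/k$ for $|t|\leq k$. By the Weierstrass theorem, every continuous function on $\R^d$ can therefore be approximated, uniformly on any compact set, by functions $\tilde g_k$.

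\emph{Step 2: $w_n\leq2nd+2$.} Let $x\not\simeq y$. Choose a compactly supported continuous function $g$ with $\sum_ig(y_i)\neq\sum_ig(x_i)$. The function $\theta\mapsto\sum_ig(y_i-\theta)-\sum_ig(x_i-\theta)$ is non-zero at $0$ and zero at some distant point $\theta^*$. Its values at these two points remain different when $g$ is replaced by a suitable $\tilde g_k$. Consequently, the function $F(x,y,\cdot)$ defined as in (\ref{eq:F}) takes different values at $-a_k$ and $\theta^*-a_k$. Lemma~\ref{lem:generic}, applied on the open set $\{(x,y):x\not\simeq y\}\subseteq\R^{2nd}$, now gives a witness set with $2nd+2$ elements.

\emph{Step 3: $w_n\geq2nd+2$.} It suffices to show that no set $\Theta_0$ of exactly $2nd+1$ points is a witness set. Label its elements $\theta_0$ and $\theta_{il}$, where $1\leq i\leq2n$ and $1\leq l\leq d$. Choose $u_1,\dots,u_{2n}\in\R^d$ and $\rho>0$ such that the cubes
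\[
u_i-\theta+[-\rho,\rho]^d,\qquad1\leq i\leq2n,\quad\theta\in\Theta_0,
\]
are pairwise disjoint. There is then a continuous function $g$ on $\R^d$ such that
\[
g(u_i-\theta_{il}+t)=(-1)^it_l\qquad\text{for all } i,\ l \text{ and } t\in[-\rho,\rho]^d,
\]
and such that $g=0$ on all the remaining cubes.

For a continuous function $G$ on $\R^d$, define a map $\Psi_G:[-\rho,\rho]^{2nd}\to\R^{2nd}$ as follows. Write $v=(v_1,\dots,v_{2n})$ with $v_j\in[-\rho,\rho]^d$, and let the $(i,l)$ coordinate of $\Psi_G(v)$ be
\[
\sum_{j=1}^{2n}(-1)^j\big(G(u_j+v_j-\theta_{il})-G(u_j+v_j-\theta_0)\big).
\]
By construction, $\Psi_g(v)=v$. By Step 1, there is $k$ such that $\|v-\Psi_{\tilde g_k}(v)\|_\infty\leq\rho$ for every $v$. The map $v\mapsto v-\Psi_{\tilde g_k}(v)$ thus sends the cube $[-\rho,\rho]^{2nd}$ into itself. Brouwer's theorem gives a fixed point $v$, and at this point $\Psi_{\tilde g_k}(v)=0$.

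The $2n$ points $c_j:=a_k+u_j+v_j$ are distinct, because the cubes are disjoint. By the definition of $\tilde g_k$, the sum $\sum_j(-1)^j\ell(c_j-\theta)$ has the same value for all $\theta\in\Theta_0$. Hence $x:=(c_1,c_3,\dots,c_{2n-1})$ and $y:=(c_2,c_4,\dots,c_{2n})$ satisfy $y\in D(x,\Theta_0)$ and $x\not\simeq y$.
\end{proof}

\appendix
\section{Topological and Algebraic Background}
\label{sec:background}

This appendix states the classical results used in Section~\ref{sec:proofs}. For the two parts of the first proposition, see \cite{Matousek2003} and \cite{Whitney1934}, respectively.

\begin{proposition}
\label{prop:top}
The following statements hold.
\begin{enumerate}[label=\roman*.]
\item (Borsuk--Ulam) Every continuous odd map from the unit sphere of a norm on $\R^{K+1}$ to $\R^K$ has a zero.
\item (Whitney) If $\varphi:\R^d\to\R$ and $\omega:\R^d\to(0,\infty)$ are continuous, then there is a real analytic function $\ell$ with $|\ell-\varphi|<\omega$ on $\R^d$.
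\end{enumerate}
\end{proposition}

\begin{definition}
A subset of $\R^N$ is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is semialgebraic.
\end{definition}

Images of semialgebraic sets under semialgebraic maps are semialgebraic. Every semialgebraic set is a finite union of smooth manifolds, and its dimension is the largest of their dimensions. For these facts and the next proposition, see \cite{BCR1998} and Chapter 4 of \cite{Dries1998}.

\begin{proposition}
\label{prop:semi}
Let $E\subseteq\R^N$ and $E'$ be non-empty semialgebraic sets, let $\pi:E\to E'$ be a semialgebraic map, and let $s\geq0$.
\begin{enumerate}[label=\roman*.]
\item The set $E$ is infinite iff $\dim E\geq1$. Moreover, $\dim E<N$ iff $E$ has empty interior, and in that case $E$ is Lebesgue null.
\item If every non-empty fibre of $\pi$ has dimension at most $s$, then $\dim E\leq\dim E'+s$.
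\item If $\pi$ is onto and every fibre has dimension at least $s$, then $\dim E\geq\dim E'+s$.
\end{enumerate}
\end{proposition}

The last proposition collects three standard facts of algebraic geometry; see \cite{Harris1992} for the complex theory and Section 2.8 of \cite{BCR1998} for part iii.

\begin{proposition}
\label{prop:complex}
The following statements hold.
\begin{enumerate}[label=\roman*.]
\item A compact algebraic subset of $\C^N$ is finite.
\item An algebraic subset of $\C P^N$ of dimension at least $s$ meets the intersection of any $s$ hyperplanes.
\item If a constructible subset of $\C^N$ has complex dimension at most $s$, then its intersection with $\R^N$ is a semialgebraic set of dimension at most $s$.
\end{enumerate}
\end{proposition}

\end{document}
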